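# The Optimal Time-to-Decision of a Detector that Learns Its Signal Subspace from Noisy Training Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A detector receives $m$ noisy, signal-bearing training vectors of dimension $n$ and must then decide whether a stream of test vectors contains the signal. For real or complex Gaussian signals in white Gaussian noise of known power, we determine how many signal-bearing test vectors the best sequential detector needs on average to achieve false alarm probability $\alpha\le1/4$ and miss probability $\gamma\le1/4$. The answer is explicit, non-asymptotic, and sharp up to factors that depend only on $\gamma$. It holds for all $n,m\ge2$, every rank and every signal spectrum, including inside the critical window of the phase transition. A weighted matched subspace detector attains it. When $\alpha\le1/n$, so does a detector that knows neither the rank nor the spectrum. For a rank-one signal at the phase transition, with $m$ comparable to $n$ and fixed error rates, the answer is of order $n^{2/3}$.**

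***Index Terms*—Matched subspace detector, random matrix theory, sequential detection, phase transition, sample complexity**

## I. Introduction

The matched subspace detector (MSD) [2] measures the energy of an observation in a known signal subspace. Asendorf and Nadakuditi [1] studied what happens when that subspace is learned from noisy training data. Using the phase transition of the spiked covariance model [3], [4], they derived limiting ROC curves at fixed rank. They recommended keeping only the $k_{\rm eff}$ components whose eigen-SNR exceeds $\sqrt{n/m}$, and observed numerically that this shortens the time-to-decision [1, Sec. VII-G].

That observation raises a more basic question. Given the training data, how quickly can *any* detector decide? The analysis in [1] compares particular detectors, and its recommended statistic vanishes when $k_{\rm eff}=0$. We answer the question, up to constant factors, for every signal spectrum.

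Several lines of work come close. Without training data, tests that use all sample eigenvalues have nontrivial power below the transition [5], [6]. For bounded rank, Bloemendal, Knowles, Yau and Yin [7] showed that eigenvectors near the spectral edge are biased toward subcritical spikes. This is the effect that we exploit in Section VI-C. Critical limit laws for eigenvector overlaps in fixed-rank deformations of Gaussian ensembles appear in [8]. Tradeoffs between training and test sample sizes are known for several nonparametric classes and Gaussian sequence models [9], [10]. Change detection with an estimated subspace or covariance is analyzed asymptotically in [11], [12]. To our knowledge, matching bounds for the present problem were not known through the transition even at rank one. Ours allow any rank and aspect ratio and lose no logarithmic factor.

Section II poses the problems and Section III states their solution. Section IV collects the random matrix estimates. Section V limits the information available to any detector, and Section VI builds detectors that extract it. Section VII completes the proofs. Section VIII discusses consequences and Section IX concludes.

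## II. Problem Statement

### A. Training Data Model

The data are real ($\beta=1$) or circular complex ($\beta=2$). The training vectors $y_1,\dots,y_m$ are i.i.d. $\mathcal N(0,I_n+P)$, where
$$P=U\Sigma U^H,\qquad \Sigma=\mathbf{diag}(p_1,\dots,p_k),\qquad p_1\ge\dots\ge p_k>0 .$$
The $n\times k$ matrix $U$ has orthonormal columns and is unknown. We assume $n,m\ge2$ and $1\le k\le n$, and set $p_a=0$ for $a>k$.

### B. Testing Data Model

The test vectors $y_{m+1},y_{m+2},\dots$ are i.i.d., independent of the training data, and follow the stochastic model of [1]:
$$H_0:\ y_t\sim\mathcal N(0,I_n),\qquad H_1:\ y_t\sim\mathcal N(0,I_n+P).$$

### C. Problem 1: Characterize the Optimal Time-to-Decision

A sequential detector reads the training data, stops after $\mathsf T\ge1$ test vectors, and decides. Fix $0<\alpha,\gamma\le1/4$ and define
$$T^\star=\inf\ \sup_U\ \mathbb E_{H_1}[\mathsf T].$$
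The infimum is over all detectors with $P_F\le\alpha$ and $P_D\ge1-\gamma$ for every $U$. They may depend on $\Sigma$. We wish to determine $T^\star$.

### D. Problem 2: Derive a Detector that Attains It

Given a budget of $T$ test vectors, pool the first $T_1=\lfloor T/2\rfloor$ with the training data. Let $\widehat u_1,\dots,\widehat u_n$ be the eigenvectors of the pooled sample covariance, by decreasing eigenvalue. Choose deterministic weights $d_1\ge\dots\ge d_n\ge0$ and put $\ell=\log(1/\alpha)$. On the remaining $T_2=T-T_1$ vectors, apply the weighted MSD
$$\Lambda=\sum_t\sum_i d_i|\widehat u_i^Hy_t|^2\ \underset{H_0}{\overset{H_1}{\gtrless}}\ T_2\sum_i d_i+2\|d\|_2\sqrt{T_2\ell}+2d_1\ell. \tag{1}$$
We ask whether such detectors attain $T^\star$, and whether they need to know $\Sigma$.

## III. The Optimal Time-to-Decision

Throughout, $c,C$ are positive absolute constants that may change from line to line, and subscripts show any other dependence. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when both directions hold.

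For a sample size $M\ge2$, set
$$N=\min(n,M),\quad \rho=\sqrt{n/M},\quad \tau=\sum_a p_a,\quad \Delta_a=\max\Big\{1-\frac{p_a}{\rho},\Big(\frac aN\Big)^{1/3}\Big\}.$$
Define
$$\boxed{q(M)=\min\Bigg\{\tau,\ \ \frac{\tau^2}{n}+\sum_{a:\,p_a>\rho}\frac{(p_a-\rho)^2}{1+\rho^2+p_a}+\frac1M\sum_{a:\,p_a\ge\rho/2}\frac{a}{\Delta_a}\Bigg\}} \tag{2}$$
and
$$\boxed{T_0(\alpha)=\min\{T\in\{1,2,\dots\}:\ T\,q(m+T)\ge\log(1/\alpha)\}.}$$
The three summands in (2) come from the total energy, the outlying components, and the eigenvectors near the edge of the noise spectrum.

**Theorem 3.1:** In the setting of Section II,
$$c\,T_0(\alpha)\le T^\star\le C_\gamma T_0(\alpha).$$
Moreover:

(a) For every $T\ge C_\gamma T_0(\alpha)$ there are weights, depending on $\Sigma$ but not on $U$, for which (1) has $P_F\le\alpha$ and $P_D\ge1-\gamma$.

(b) For every $T$ there is a detector that uses $T$ test vectors, depends only on $(n,m,T,\alpha)$, and has $P_F\le\alpha$. It has $P_D\ge1-\gamma$ at every $(U,\Sigma)$ for which $T\ge C_\gamma T_0(\alpha/n)$. If $\alpha\le1/n$, then $T_0(\alpha/n)\lesssim T_0(\alpha)$.

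The theorem rests on a formula for the information in one test vector. Let $U$ be uniformly distributed. Let $\mathcal I(M)$ be the expected Kullback–Leibler divergence from $\mathcal N(0,I_n)$ of the conditional law of a signal-bearing vector, given $M$ others.

**Theorem 3.2:** For all $n,M\ge2$ and every $\Sigma$,
$$c\,q(M)\le\mathcal I(M)\le C\,q(M+1).$$

Both proofs are completed in Section VII.

## IV. Pertinent Results from Random Matrix Theory

Fix $M\ge2$ and write $\bar x=\min(x,1)$. Put
$$L=\max(n,M),\qquad \omega=\sqrt{NL}=M\rho,\qquad \lambda_+=M(1+\rho)^2\in[L,4L],\qquad \kappa_j=(j/N)^{1/3},$$
$$\theta_a=p_a/\rho,\qquad \epsilon_a=(\theta_a-1)_+,\qquad \delta_a=(1-\theta_a)_+,\qquad \vartheta=\sum_a\theta_a .$$
Then $\bar\rho^{\,2}=N/M$ and $\vartheta^2=M\tau^2/n$. The increasing function $\phi(p)=(p-\rho)_+^2/(1+\rho^2+p)$ satisfies
$$N\bar\epsilon_a^{\,2}/4\le M\phi(p_a)\le N\epsilon_a^2. \tag{3}$$

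Collect $M$ signal-bearing vectors in $Y=(I+P)^{1/2}Z$, where $Z$ is standard Gaussian. Write $Y=\sum_{i\le N}\sqrt{\lambda_i}\,\widehat u_i\widehat v_i^H$ with $\lambda_1\ge\lambda_2\ge\cdots$, and complete both bases. Let
$$A(P)=Z^H(I+P)Z,\qquad A=A(P)=Y^HY.$$
Except when discussing the posterior of $U$, we rotate coordinates so that $P=\mathbf{diag}(p_1,\dots,p_n)$. The first $r$ rows of $Z$ form $Z_r$.

### A. The Spectral Edge

**Proposition 4.1:** Let $P$ be any nonnegative diagonal matrix. Suppose $\kappa\ge N^{-1/3}$, $\max_a\theta_a\le1+\kappa$ and $t\ge1$. With probability at least $1-Ce^{-tN\bar\kappa^3}$,
$$\lambda_1(A(P))\le\lambda_++C\omega\Big(t\kappa\bar\kappa+\frac{1+\kappa}{N}\sum_a\frac{\theta_a}{\kappa+\delta_a}\Big).$$

**Proposition 4.2:** Let $0<\kappa\le1$ and $1\le r\le N\kappa^3$.

(i) For $t\ge1$, with probability at least $1-Ce^{-tN\kappa^3}$ we have $\lambda_r(Z^HZ)\ge\lambda_+-Ct\omega\kappa^2$.

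(ii) Suppose $\kappa\le c_0$, a small absolute constant. With probability at least $1-Ce^{-N\kappa^3}$ there is an $r$-dimensional subspace whose unit vectors $w$ satisfy
$$\|Zw\|^2+\rho\|Z_rw\|^2\ge\lambda_+-C\omega\kappa^2,\qquad \|Z_rw\|^2\asymp\kappa M .$$

*Proof:* Both propositions are proved in the Appendix. ∎

### B. Scales Near the Phase Transition

Define the decreasing function $S$ and the counting function $r$ by
$$S(s)=\sum_a\frac{\bar\theta_a}{s+\delta_a},\qquad r(s)=\#\{a:\theta_a\ge\tfrac12,\ \delta_a\le s\}.$$
Let $\kappa_*>0$ be the unique solution of $S(\kappa_*)=N\kappa_*^2$, and let $\mathcal G=\{2^i\kappa_*:i\ge0\}$. Each index counted by $r(s)$ contributes at least $1/(4s)$ to $S(s)$, so
$$r(s)\le4sS(s)\le4Ns\kappa_*^2\qquad(s\ge\kappa_*). \tag{4}$$

**Lemma 4.1:** Put
$$Q_S=\sum_{s\in\mathcal G}sS(s)^2,\qquad Q_r=\sum_{s\in\mathcal G}\frac{r(s)^2}{s},\qquad Q_\Delta=\sum_{\theta_a\ge1/2}\frac a{\Delta_a}.$$
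Then $Q_S+\vartheta^2\asymp Q_r+\vartheta^2\asymp Q_\Delta+\vartheta^2$.

*Proof:* By (4), $Q_r\le16Q_S$. For the reverse bound, fix $s\in\mathcal G$. Assign each index with $\theta_a\ge1/2$ to the smallest $s'\in\mathcal G$ with $s'\ge\max(s,\delta_a)$. This gives
$$\sqrt s\,S(s)\le2\sum_{s'\in\mathcal G,\ s'\ge s}\sqrt{\frac s{s'}}\,\frac{r(s')}{\sqrt{s'}}+\frac{\vartheta\sqrt s}{s+1/2}.$$
Young's convolution inequality yields $Q_S\lesssim Q_r+\vartheta^2$.

Since $r^2=\sum_{a\le r}(2a-1)$, we have $Q_r\asymp\sum_{\theta_a\ge1/2}a/s_a$, where $s_a=\max(\kappa_*,\delta_a)$. By (4), $a\le r(s_a)\le4Ns_a^3$. Hence $\Delta_a\le2s_a$ and $Q_r\lesssim Q_\Delta$.

Finally, $\Delta_a\ge s_a$ unless $a<N\kappa_*^3$. Those indices contribute at most $N^2\kappa_*^5=\kappa_*S(\kappa_*)^2\le Q_S$ to $Q_\Delta$. So $Q_\Delta\lesssim Q_r+Q_S$. ∎

## V. The Information Available to Any Detector

**Proposition 5.1:** For $M\ge2$, $\mathcal I(M-1)\lesssim q(M)$.

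The proof occupies this section. The posterior mean weights the sample eigenvectors in decreasing order. It therefore suffices to bound partial sums of overlaps, and these can be bounded using eigenvalues alone.

### A. Reduction to Ordered Overlaps

Let $\Theta=P(I+P)^{-1}$ and $\widehat\Theta=\mathbb E[\Theta\mid Y]$. Given the first $M-1$ vectors, the density $g$ of $y_M$ relative to $\mathcal N(0,I)$ is a posterior average of $\mathrm{const}\cdot\exp(\frac\beta2y^H\Theta y)$. Thus $\nabla\log g(y_M)=\beta\widehat\Theta y_M$.

The Gaussian logarithmic Sobolev inequality [13] bounds the divergence by $\frac1{2\beta}\mathbb E\|\nabla\log g(y_M)\|^2$. By exchangeability,
$$\mathcal I(M-1)\le J:=\mathbb E\|\widehat\Theta y_M\|^2=\frac1M\mathbb E\|\widehat\Theta Y\|_F^2 .$$
Jensen's inequality gives $J\le\sum_a p_a^2/(1+p_a)\le\min(\tau,\tau^2)$. This settles the case $n<12$ and the first entry of the minimum in (2). Assume now that $n\ge12$.

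In the basis $(\widehat u_i)$, the posterior density of $U$ is proportional to $\exp(\frac\beta2\sum_i\lambda_i\Theta_{ii})$. It is invariant under sign changes of the basis vectors, so $\widehat\Theta$ is diagonal. Pair each $U$ with its image under the exchange of $\widehat u_i$ and $\widehat u_j$. If $\lambda_i\ge\lambda_j$, the member of the pair with $\Theta_{ii}\ge\Theta_{jj}$ has the larger density. Hence $\widehat\Theta_{ii}$ is nonincreasing in $i$. (Order preservation is familiar in equivariant covariance estimation [14].)

The numbers $x_i=\sqrt{\lambda_i}\,\widehat\Theta_{ii}\ge0$ are therefore nonincreasing. Put $R=Y^H\Theta Y=Z^HPZ$ and
$$\Xi_j=\sum_{i\le j}\widehat v_i^HR\widehat v_i/\sqrt{\lambda_i}.$$
Then $jx_j\le\sum_{i\le j}x_i=\mathbb E[\Xi_j\mid Y]$, so
$$MJ=\sum_{j\le N}\mathbb Ex_j^2\le4\sum_{j\le\lceil N/4\rceil}\frac{\mathbb E\,\Xi_j^2}{j^2}. \tag{5}$$
The law of $\Xi_j$ does not depend on $U$, so we again take $P$ diagonal.

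Fix $j\le\lceil N/4\rceil$. Let $W=R^{1/2}[\widehat v_1\cdots\widehat v_j]$ and $\Omega=\mathbf{diag}(\lambda_1,\dots,\lambda_j)$. Let $b_1\ge\dots\ge b_j$ be the eigenvalues of $W^HW$. Since $R\preceq A$, we have $\|W\Omega^{-1/2}\|\le1$. Von Neumann's trace inequality gives
$$\Xi_j=\operatorname{tr}(W^H\cdot W\Omega^{-1/2})\le\sum_{l\le j}\min\big(\sqrt{b_l},\ b_l/\sqrt{\lambda_j}\big). \tag{6}$$

We also have $\|1/\lambda_j\|_{L^2}\lesssim1/L$. To see this, take an $L\times(2j-1)$ submatrix $X$ of $Z$ or $Z^H$. Interlacing gives $j/\lambda_j\le\operatorname{tr}(X^HX)^{-1}$. Each diagonal entry of this inverse is the reciprocal of a sum of $L-2j+2\ge L/2\ge6$ squared standard Gaussian moduli, and so has $L^2$ norm at most $C/L$.

### B. Bounding Overlaps by Eigenvalues

Let $P_l$ be $P$ with its first $l-1$ entries set to zero. By the Courant–Fischer theorem, there is a unit vector $w\in\operatorname{span}(\widehat v_1,\dots,\widehat v_j)$ with $Z_{l-1}w=0$ and $w^HRw\ge b_l$. For every $h>0$,
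$$\lambda_j(Z^HZ)+hb_l\le w^H(A+hR)w\le\lambda_1\big(A((1+h)P_l)\big). \tag{7}$$

Set $\kappa=\max(\kappa_j,\bar\kappa_*)$. We claim that
$$\|b_l\|_{L^4}\lesssim\omega\Big(\epsilon_l+\frac{\kappa^2\bar\theta_l}{\kappa+\delta_l}+\frac\vartheta N\Big). \tag{8}$$
If $l>k$, then $b_l=0$. Otherwise apply Proposition 4.2(i) at scale $\kappa_j$ on the left of (7), apply Proposition 4.1 on the right, and integrate over $t$. There are three cases.

1. If $\theta_l\le1/2$, take $h=1/(4\theta_l)$. The inflated values $(1+h)\theta_a$, $a\ge l$, are at most $3/4$. Proposition 4.1 at scale $\kappa_j$ gives $h\|b_l\|_{L^4}\lesssim\omega(\kappa_j^2+(1+h)\vartheta/N)$. Since $h\ge1/2$, this implies (8).

2. If $\theta_l\ge2$, take $h=1$ and scale $2\theta_l$. Then $\|b_l\|_{L^4}\lesssim\omega(\theta_l+\vartheta/N)$, and $\theta_l\le2\epsilon_l$.

3. If $1/2<\theta_l<2$, take $h=(\kappa+|\theta_l-1|)/4$ and scale $\kappa'=2(\kappa+\epsilon_l)\le4$. For $a\ge l$, the inflated values satisfy $\theta_a'\le\min(1+\kappa',3\bar\theta_a)$ and $\kappa'+\delta_a'\ge\kappa'+\delta_a-h\ge(\kappa+\delta_a)/2$. Hence $h\|b_l\|_{L^4}\lesssim\omega(\kappa^2+\epsilon_l^2+S(\kappa)/N)$. If $\kappa\ge\kappa_*$, then $S(\kappa)\le N\kappa^2$. Otherwise $\kappa=1$, $h\ge1/4$ and $S(1)\le\vartheta$. Either way (8) follows.

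### C. Summation

The function $b\mapsto\min(\sqrt b,b/\sqrt L)$ is increasing and subadditive, and $\omega/\sqrt L=\sqrt N$. So (6), (8) and Hölder's inequality give
$$\frac{\|\Xi_j\|_{L^2}}{j}\lesssim\frac1j\sum_{l\le j}\min\big(\sqrt{\omega\epsilon_l},\sqrt N\epsilon_l\big)+\sqrt N\min\Big(\kappa,\frac{\kappa^2S(\kappa)}j\Big)+\frac\vartheta{\sqrt N}.$$
We square each term and sum over $j$.

By Hardy's inequality, the first contributes at most
$$4\sum_l\min(\omega\epsilon_l,N\epsilon_l^2)=4M\sum_{p_l>\rho}\min\Big(p_l-\rho,\frac{(p_l-\rho)^2}{\max(1,\rho^2)}\Big)\lesssim M\sum_l\phi(p_l).$$
The third contributes at most $\vartheta^2$.

In the second, the indices with $\kappa_j\le\kappa_*$ contribute at most $N^2\kappa_*^5\le Q_S$. For each $s\in\mathcal G$, at most $8Ns^3$ indices have $\kappa_j\in(s,2s]$, and each contributes at most $S(s)^2/(Ns^2)$. Their total is at most $8Q_S$.

By (5) and Lemma 4.1, $MJ\lesssim\vartheta^2+M\sum_a\phi(p_a)+Q_\Delta$. This proves Proposition 5.1. ∎

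## VI. A Family of Weighted Matched Subspace Detectors

Let $\pi_i=\widehat u_i^HP\widehat u_i\ge0$ be the signal power along the $i$-th sample eigenvector.

**Proposition 6.1:** There are a number $G\ge c_\gamma q(M)$ and deterministic weights $1\ge d_1\ge\dots\ge d_n\ge0$, not depending on $U$, such that
$$\|d\|_2^2\lesssim G,\qquad \mathbb P\Big(\sum_i d_i\pi_i\ge c_\gamma G\Big)\ge1-\frac\gamma2. \tag{9}$$

We construct three weight sequences that satisfy (9) with values $G_1,G_2,G_3$, and then take the best. Let $K$ be a sufficiently large power of two, depending only on $\gamma$.

### A. Energy Detector

Take $d_i=\min(1,\tau/n)$ for all $i$. Since $\sum_i\pi_i=\tau$, (9) holds with $G_1=\min(\tau,\tau^2/n)$.

### B. Outlier Detector

Call $a$ *resolved* if $\epsilon_a\ge K\kappa_*$ and $\theta_a\ge K\vartheta/N$. The resolved indices form an initial segment. Take
$$\boxed{d_a=\frac{p_a-\rho}{1+p_a}\ \text{ for resolved }a,\qquad d_a=0\ \text{ otherwise},}$$
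and let $G_2=\sum_{a\text{ resolved}}\phi(p_a)$. These weights are nonincreasing and satisfy $d_a^2\le\phi(p_a)$.

Call a resolved power of two $r$ *regular* if $r=1$ or $\phi(p_r)\ge\phi(p_{r/2})/8$. The sum of $r\phi(p_r)$ over resolved powers of two is at least $G_2$. Each irregular term is at most a quarter of the preceding term, so
$$\sum_{r\text{ regular}}r\phi(p_r)\ge\tfrac34G_2. \tag{10}$$
Since $\phi(p)/(p-\rho)$ is increasing, regularity also gives $\epsilon_{\lceil r/2\rceil}\le8\epsilon_r$.

Fix a regular $r$ and write $\epsilon=\epsilon_r$. If $\epsilon\le1$, then $r/\epsilon\le S(\epsilon)\le N\epsilon^2/K^2$. If $\epsilon>1$, then $r\le\vartheta/\theta_r\le N/K$. In both cases $N\bar\epsilon^3\ge Kr$.

Apply Proposition 4.2(ii) at scale $\zeta\bar\epsilon$, with $\zeta$ a small absolute constant. Since $w^HAw\ge\|Zw\|^2+\rho(1+\epsilon)\|Z_rw\|^2$, we obtain an absolute $c_1>0$ with
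$$\lambda_r\ge\lambda_++2c_1\omega\epsilon\bar\epsilon .$$

Next let $P_0$ be $P$ with its entries clipped at $p_0=\rho(1+\zeta'\epsilon)$. Apply Proposition 4.1 to $P_0$ at scale $\zeta'\epsilon$, with $t=1$. The first term in its bracket is at most $\zeta'\epsilon\bar\epsilon$. For $K\ge1/\zeta'$, the second is at most $4\epsilon^2/K^2$ if $\epsilon\le1$, and at most $4\epsilon/(\zeta'K)$ if $\epsilon>1$. Choosing the absolute constant $\zeta'$ small and then $K$ large gives
$$\lambda_1(A(P_0))\le\mu:=\lambda_++c_1\omega\epsilon\bar\epsilon .$$
Over all regular $r$, these events fail with total probability at most $\sum_rCe^{-cKr}\le\gamma/2$.

Every unit vector $v\in\operatorname{span}(\widehat u_1,\dots,\widehat u_r)$ now satisfies
$$\lambda_r\le\|Y^Hv\|^2\le\mu\,v^H(I+P)(I+P_0)^{-1}v=\mu\Big(1+\frac{v^H(P-P_0)v}{1+p_0}\Big).$$
Use $1+p_0\ge\zeta'(1+p_r)$, $\omega\epsilon=M(p_r-\rho)$ and $\mu\lesssim M(1+\rho^2+p_r)$. The result is
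$$v^H(P-P_0)v\gtrsim\bar\epsilon\,\phi(p_r)/d_r.$$
If the first $\lceil r/2\rceil-1$ coordinates of $v$ vanish, the left side is at most $\bar\epsilon_{\lceil r/2\rceil}v^HPv\le8\bar\epsilon\,v^HPv$.

Hence, for $j\ge r$, the compression of $P$ to $\operatorname{span}(\widehat u_1,\dots,\widehat u_j)$ has at least $\lceil r/2\rceil$ eigenvalues that exceed $c\,\phi(p_r)/d_r$. Summing its eigenvalues in dyadic blocks gives
$$\sum_{i\le j}\pi_i\gtrsim\sum_{r\le j,\ r\text{ regular}}r\phi(p_r)/d_r\qquad\text{for every }j.$$
Summation by parts and (10) give $\sum_id_i\pi_i\gtrsim G_2$.

### C. Edge Detector

Let $\mathcal G_K$ be the set of $s\in\mathcal G$ with $K\kappa_*\le s\le1/K$ and $r(s)\ge1$. For such $s$, put
$$\nu(s)=\#\{a:|\theta_a-1|\le s\},\qquad r_0(s)=\#\{a:\epsilon_a>s\},$$
so that $r(s)=\nu(s)+r_0(s)$. Take $d_i=0$ for $i>N$, and for $i\le N$ take
$$\boxed{d_i=\sum_{s\in\mathcal G_K}\frac{\nu(s)}{\sqrt{NM}\,s^2}\,d_i^{(s)},\qquad d_i^{(s)}=\min\Big\{1,\Big(\frac{Ns^3}{i}\Big)^{2/3}\Big\}.} \tag{11}$$
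Let $G_3=\sum_{s\in\mathcal G_K}\nu(s)^2/(Ms)$. By (4),
$$1\le r(s)\le4Ns^3/K^2\qquad(s\in\mathcal G_K). \tag{12}$$
In particular $d_1\le1$. Comparison with an integral gives $\sum_id_i^{(s)}d_i^{(s')}\le6Ns^2s'$ for $s\le s'$. Therefore
$$\|d\|_2^2\lesssim\frac1M\sum_{s\le s'}\sqrt{\frac s{s'}}\,\frac{\nu(s)}{\sqrt s}\,\frac{\nu(s')}{\sqrt{s'}}\lesssim G_3 .$$

Each event used below at scale $s$ fails with probability at most $Ce^{-cNs^3}$. By (12), for large $K$ they hold simultaneously over $\mathcal G_K$ with probability at least $1-\gamma/2$.

Fix $s\in\mathcal G_K$, drop it from $r,r_0,\nu$, and put $\eta=\omega s^2$. Let $P^s$ be $P$ clipped at $\rho(1+s)$. Since $S(s)\le Ns^2$, Proposition 4.1 gives
$$\lambda_{r_0+1}\le\lambda_1(A(P^s))<z-\eta,\qquad z:=\lambda_++C\eta. \tag{13}$$
The first inequality holds because $A-A(P^s)$ has rank at most $r_0$.

*Step 1: counting eigenvalues near the edge.* Let $g=Z_1^H$ and $B=A(P^s)-(1+P^s_{11})gg^H$. Then $B$ is independent of $g$. Put $\Gamma(x)=g^H(x-B)^{-1}g$. For $x>\lambda_1(B)$ and $t>0$, we have $\lambda_1(B+tgg^H)<x$ if and only if $t\Gamma(x)<1$.

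Since $P^s_{11}\ge\rho(1-s)$, (13) gives $\Gamma(z-\eta)\le1/(1+\rho(1-s))$. Now apply Proposition 4.2(ii) with one row, at scale $s$. For a large absolute $C_1$ and $t=1+\rho(1+C_1s)$, it gives $\lambda_1(B+tgg^H)\ge z$, so $\Gamma(z)\ge1/t$. Subtracting,
$$\eta\,g^H(z-B)^{-2}g\le\Gamma(z-\eta)-\Gamma(z)\lesssim\frac{\rho s}{(1+\rho)^2}\le\frac{Ns^3}{\eta}.$$
Let $\Pi$ be the spectral projector of $B$ on $[\lambda_+-\eta,\infty)$. The last display gives $\|\Pi g\|^2\lesssim Ns^3$. Given $B$, the probability that $\|\Pi g\|^2\le\frac12\operatorname{rank}\Pi$ is at most $e^{-c\operatorname{rank}\Pi}$. So $\operatorname{rank}\Pi\lesssim Ns^3$ outside a further event of probability at most $e^{-cNs^3}$.

Since $A-B$ has rank at most $r_0+1$, we conclude that
$$\#\{i:\lambda_i\ge\lambda_+-\omega s^2\}\le C_2Ns^3\qquad\text{for all }s\in\mathcal G_K .$$
It follows that
$$z-\lambda_i\ge c_K\,\omega\max(s,\kappa_i)^2=c_K\,\eta/d_i^{(s)}\qquad(r_0<i\le N). \tag{14}$$
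For $i\le C_2Ns^3$, this follows from (13). Otherwise take the largest $s'\in\mathcal G_K$ with $i>C_2Ns'^3$. Then $z-\lambda_i\ge\omega s'^2$, and either $2s'>1/K$ or $\kappa_i^3\le8C_2s'^3$.

*Step 2: locating the signal.* Take the $r$-dimensional subspace of Proposition 4.2(ii) at scale $s$. Its unit vectors satisfy
$$w^HAw\ge\|Zw\|^2+\rho(1-s)\|Z_rw\|^2\ge\lambda_+-C\eta.$$
Intersect it with $\mathcal V=\{\widehat v_1,\dots,\widehat v_{r_0}\}^\perp$. This leaves a subspace of dimension at least $\nu$ on which
$$\|Z_rw\|^2\ge c\,(sM/\eta)\,w^H(z-A)w.$$
The form $z-A$ is positive definite on $\mathcal V$. Taking the trace of the form $\|Z_rw\|^2$ relative to it gives
$$\sum_{i>r_0}\frac{\eta\,\|Z_r\widehat v_i\|^2}{z-\lambda_i}\gtrsim\nu sM. \tag{15}$$
The terms with $i>N$ vanish. For $r_0<i\le N$, the identity $\widehat u_i=Y\widehat v_i/\sqrt{\lambda_i}$ and the bound $\lambda_i\le z\lesssim\lambda_+$ give
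$$\pi_i\ge\frac{p_r(1+p_r)}{\lambda_i}\|Z_r\widehat v_i\|^2\gtrsim\frac{\bar\rho}{M}\|Z_r\widehat v_i\|^2.$$
Combining this with (14) and (15) yields $\sum_{i\le N}d_i^{(s)}\pi_i\ge c_K\bar\rho\,s\,\nu(s)$. Substituting in (11), we obtain $\sum_id_i\pi_i\ge c_KG_3$.

### D. The Best of the Three

It remains to show that $q(M)\le C_K(G_1+G_2+G_3)$. If $\tau\ge n$, then $G_1=\tau\ge q(M)$. Otherwise $MG_1=\vartheta^2$.

The indices with $\theta_a<K\vartheta/N$ satisfy
$$N\sum\theta_a^2\le K\vartheta^2. \tag{16}$$
By (4), at most $4N\kappa_*^3$ indices have $0<\epsilon_a<K\kappa_*$, so for these $N\sum\epsilon_a^2\le4K^2Q_S$. The two groups cover all unresolved indices with $\epsilon_a>0$. Thus (3) and Lemma 4.1 give
$$Mq(M)\le C_K(\vartheta^2+MG_2+Q_r).$$

In $Q_r$, the terms with $s<K\kappa_*$ total at most $2K$ times the term at $s=K\kappa_*$. The terms with $s>1/K$ total at most $8K\vartheta^2$, because $r(s)\le2\vartheta$. The remaining terms total at most $2MG_3+2\sum_{\mathcal G_K}r_0(s)^2/s$. By (12), (3) and (16),
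$$\sum_{s\in\mathcal G_K}\frac{r_0(s)^2}s\le N\sum_{s\in\mathcal G_K}r_0(s)s^2\lesssim N\sum_{\epsilon_a>K\kappa_*}\bar\epsilon_a^{\,2}\lesssim MG_2+K\vartheta^2.$$
This proves Proposition 6.1. ∎

## VII. From Information to Time-to-Decision

### A. Proof of Theorem 3.2

The upper bound is Proposition 5.1. For the lower bound, use Proposition 6.1 with $\gamma=1/4$ and put $F=\sum_id_i\widehat u_i\widehat u_i^H$. Apply the variational formula for the divergence to the function $\frac\beta2\zeta\,y^HFy$, where $0<\zeta\le1/2$:
$$\mathcal I(M)\ge\tfrac\beta2\,\mathbb E\big[\zeta\operatorname{tr}((I+P)F)+\log\det(I-\zeta F)\big]\ge\tfrac\beta2(c\zeta-C\zeta^2)G.$$
A small absolute $\zeta$ gives $\mathcal I(M)\gtrsim q(M)$. ∎

By convexity of the divergence, conditioning on more vectors cannot decrease $\mathcal I$. Theorem 3.2 therefore implies
$$q(M)\lesssim q(M')\qquad(2\le M\le M'). \tag{17}$$

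### B. Proof of the Lower Bound in Theorem 3.1

Suppose a detector meets the error requirements and has $\sup_U\mathbb E_{H_1}[\mathsf T]=t<\infty$. Let $T=\lceil4t\rceil\le5t$. The event that it declares $H_1$ within $T$ steps has probability at least $1/2$ under $H_1$ and at most $\alpha$ under $H_0$.

Average over uniform $U$. The training data have the same law under both hypotheses. The chain rule and the data processing inequality give
$$\sum_{M=m}^{m+T-1}\mathcal I(M)\ge\frac12\log\frac1{4\alpha(1-\alpha)}\ge\frac{\ell}{10}.$$
For every $T'\ge T$, the left side is at most $T\,\mathcal I(m+T'-1)\lesssim Tq(m+T')$. Taking $T'$ to be a large absolute multiple of $T$ gives $T'q(m+T')\ge\ell$. Hence $T_0(\alpha)\lesssim t$. ∎

### C. Proof of Theorem 3.1(a) and the Upper Bound

Use the weights of Proposition 6.1 with $M=m+T_1$, and condition on the pooled data. Under $H_0$, $\Lambda$ is a weighted sum of independent chi-square variables. For $a_i\ge0$ and real standard Gaussians $\xi_i$, the Laurent–Massart inequality [15] states that
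$$\mathbb P\Big(\sum_i a_i(\xi_i^2-1)>2\|a\|_2\sqrt\ell+2\|a\|_\infty\ell\Big)\le e^{-\ell}.$$
This gives $P_F\le\alpha$ for any weights, in both the real and the complex case.

Under $H_1$, Weyl's inequality shows that the eigenvalues of $F^{1/2}(I+P)F^{1/2}$ are $d_i+e_i$, where $e_i\ge0$ and $\sum_i e_i=\sum_i d_i\pi_i$. Thus $\Lambda$ has the law of $\Lambda_0+\Lambda_1$, where
$$\Lambda_0=\sum_{t,i}d_i|\xi_{ti}|^2,\qquad\Lambda_1=\sum_{t,i}e_i|\xi_{ti}|^2$$
and the $\xi_{ti}$ are standard real or complex Gaussians.

By Chebyshev's inequality, $\Lambda_0\ge T_2\sum_i d_i-C_\gamma\sqrt{T_2G}$ with probability at least $1-\gamma/4$. The bound $\mathbb Ee^{-h\Lambda_1}\le(1+2h\,\mathbb E\Lambda_1)^{-1/2}$ gives $\mathbb P(\Lambda_1<x\,\mathbb E\Lambda_1)\le2\sqrt x$. With (9), this shows that $\Lambda_1\ge c_\gamma T_2G$ with overall probability at least $1-3\gamma/4$.

The threshold in (1) is therefore exceeded with probability at least $1-\gamma$ once $T_2G\ge C_\gamma\ell$. If $T_1\ge T_0(\alpha)$, then (17) gives $G\ge c_\gamma\ell/T_0(\alpha)$. So $T\ge C_\gamma T_0(\alpha)$ suffices. ∎

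### D. Proof of Theorem 3.1(b)

Let $b=\lfloor\log_2n\rfloor+1$. Let $\mathcal D$ be the set of nonincreasing weight sequences that are constant on each block $[2^i,2^{i+1})$ and take values in $\{1,\frac12,\dots,2^{-b}\}$. Then $|\mathcal D|\le\binom{2b}{b}\le4n^2$. Run (1) at level $\alpha/(4n^2)$ for every member of $\mathcal D$, and declare $H_1$ if any of these tests does. The union bound gives $P_F\le\alpha$.

Let $d$ be the weights used in part (a). On each block, round the largest value of $d_i/d_1$ up to an allowed value. This gives $d'\in\mathcal D$ with $d\le d_1d'\le1$ entrywise and $\|d_1d'\|_2\le3\|d\|_2$. So $d_1d'$ also satisfies (9).

The test (1) is unchanged when the weights are rescaled. The proof of (a) therefore applies with $\ell$ replaced by $\log(4n^2/\alpha)\le2\log(n/\alpha)$. Finally, if $\alpha\le1/n$, then $\log(n/\alpha)\le2\ell$, and (17) gives $T_0(\alpha/n)\lesssim T_0(\alpha)$. ∎

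## VIII. Discussion and Insights

### A. Three Regimes

**Corollary 8.1:** Let $n/2\le m\le2n$ and $\Sigma=(1+x)\sqrt{n/m}\,I_k$ with $|x|\le1/4$. Put $w=(k/n)^{1/3}$. With constants depending only on $\alpha$ and $\gamma$,
$$T^\star\asymp1+\begin{cases}1/(kx^2),& x\ge w,\\ n^{2/3}k^{-5/3},&|x|\le w,\\ n|x|/k^2,& x\le-w.\end{cases}$$

*Proof:* For $T\le n$, the value $x'=\theta_1-1$ at sample size $m+T$ satisfies $x'-x\asymp T/n$. By (2),
$$q(m+T)\asymp k(x')_+^2+\frac{k^2}{n\max(-x',w)}. \tag{18}$$
So $q(m+T)\asymp q(m)$ for $T\le cn\max(|x|,w)$, and $1/q(m)\lesssim n\max(|x|,w)$. Together with (17), this gives $T_0(\alpha)\asymp1+1/q(m)$. ∎

### B. Effect of the Components Beyond $k_{\rm eff}$

In Corollary 8.1, take $n$ large, $k\asymp n^{1/5}$ and $x=-n^{-1/5}$. Then $k_{\rm eff}=0$, and it stays zero until order $n^{4/5}$ further samples have arrived. The energy statistic has mean shift $T\tau$ and standard deviation of order $\sqrt{Tn}$, so it needs order $n^{3/5}$ test vectors.

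The optimum is $T^\star\asymp n^{2/5}$. It is attained by (11), which gives comparable weight to order $n^{2/5}$ leading eigenvectors, far more than the true rank. Thus the rule of discarding components beyond $k_{\rm eff}$, derived in [1] for fixed rank, does not extend to this setting.

### C. Effect of the False Alarm Rate

Take $k=1$, $x=0$ and $\log(1/\alpha)\le n$. Then (18) reads $q(m+T)\asymp(T/n)^2+n^{-2/3}$. With constants depending only on $\gamma$,
$$T^\star\asymp n^{2/3}\big(\log(1/\alpha)\big)^{1/3}.$$
The cube root appears because the test vectors also improve the subspace estimate. In contrast, as $m\to\infty$, $q$ becomes comparable to $\sum_a p_a^2/(1+p_a)$. This recovers the linear dependence on $\log(1/\alpha)$ that holds for a known subspace.

## IX. Conclusion

We determined the optimal time-to-decision for a Gaussian signal whose subspace is learned in white Gaussian noise. The formula holds for every rank, spectrum and aspect ratio, up to factors that depend only on the miss probability. A weighted MSD always attains it.

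We have not identified the leading constants or the sharp dependence on $\gamma$. We have not treated unknown noise power or the deterministic test model of [1]. For $\alpha>1/n$, we do not know whether ignorance of $\Sigma$ costs more than a constant factor.

## Appendix

### A. Proof of Proposition 4.2

We combine the test-vector method of Ledoux and Rider [16] with the block reduction of Bloemendal and Virág [17].

For a standard Gaussian $D\times r$ matrix $G$, write $|G|=(G^HG)^{1/2}$. By invariance, $\mathbb E|G|$ is a scalar matrix. We have $\mathbb E\operatorname{tr}(G^HG/D-I)^2\le r(r+1)/D$, and $1+y/2-y^2/2\le\sqrt{1+y}\le1+y/2$ for $y\ge-1$. So the scalar lies in $[\sqrt D-r/\sqrt D,\sqrt D]$.

The map $G\mapsto|G|$ is $\sqrt2$-Lipschitz in Frobenius norm [18]. Apply Gaussian concentration to each quadratic form in a $1/4$-net of the unit sphere. For independent $G_i$ of sizes $D_i\times r$, real $h_i$ and $u\ge r$, this gives
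$$\Big\|\sum_ih_i\big(|G_i|-\sqrt{D_i}\,I\big)\Big\|\le\sum_i\frac{|h_i|r}{\sqrt{D_i}}+C\|h\|_2\sqrt u \tag{19}$$
with probability at least $1-2e^{-u}$.

If $\kappa>c_0$, apply (19) to a single $L\times N$ matrix with $u=tN$. It gives $\lambda_N(Z^HZ)\ge L-C\sqrt t\,\omega$. Since $\lambda_+\le L+3\omega$, (i) follows.

Now let $\kappa\le c_0$ and $j_0=\lfloor1/\kappa\rfloor$, so that $j_0r\le N\kappa^2\le N/4$. Let $E_1$ consist of the first $r$ coordinate vectors. Alternately take the following polar decompositions:

- $V_iX_i$, of the part of $Z^HE_i$ orthogonal to $V_1,\dots,V_{i-1}$;
- $E_{i+1}X_i'$, of the part of $ZV_i$ orthogonal to $E_1,\dots,E_i$.

Then $ZV_i=E_iX_i+E_{i+1}X_i'$. Each step exposes a fresh Gaussian block. So the $X_i$ and $X_i'$ are independent and are distributed as $|G|$, with $D=M-(i-1)r$ and $D=n-ir$ respectively.

Let $f$ be a unit vector supported on $\{1,\dots,j_0\}$ with $0\le f_i\lesssim\sqrt\kappa$. Consider the $r$-dimensional space of vectors $w=\sum_if_iV_i\xi$, and put $a_i=f_i\sqrt M+f_{i-1}\sqrt n$. For unit $\xi$, expanding the squares in $\|Zw\|^2=\sum_i\|(f_iX_i+f_{i-1}X'_{i-1})\xi\|^2$ gives
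$$\|Zw\|^2\ge\sum_ia_i^2-2\Big\|\sum_if_ia_i(X_i-\sqrt M I)+\sum_if_ia_{i+1}(X_i'-\sqrt n I)\Big\|.$$
There are $2j_0$ coefficients, each at most $C\kappa\sqrt L$. By (19) with $u=tN\kappa^3$, the norm is at most
$$C\sqrt L\,j_0r/\sqrt N+C\sqrt{\kappa Lu}\lesssim\sqrt t\,\omega\kappa^2.$$
The main term is
$$\sum_ia_i^2=\lambda_+-\omega f_1^2-\omega\sum_{i\ge1}(f_i-f_{i+1})^2 .$$

The choice $f_i\propto\min(i,j_0+1-i)$ makes both subtracted terms $O(\omega\kappa^2)$, which proves (i).

For (ii), take $t=1$ and $f_i\propto j_0+1-i$. The last sum is again $O(\kappa^2)$, and $f_1^2\asymp\kappa$. By (19), $\|Z_rw\|^2=f_1^2\|X_1\xi\|^2=Mf_1^2(1+O(\kappa^{3/2}))$. Adding $\rho\|Z_rw\|^2$ therefore cancels $\omega f_1^2$ up to $O(\omega\kappa^2)$. ∎

### B. Proof of Proposition 4.1

For complex data, (21) below corresponds to the last-passage bound that Emrah, Janjigian and Seppäläinen [19] derive from an identity of Rains. We give a matrix argument that also covers real data. It uses tilting by spherical integrals, as in [20].

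View $A$ as a real symmetric operator on $\mathbb R^D$, $D=\beta M$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Put $\tilde\lambda=(\mu_1+\mu_2)/2$. This equals $\lambda_1$ in the complex case and $(\lambda_1+\lambda_2)/2$ in the real case. Let $\Phi(h)$ be the average of $\exp(\frac\beta2h\|Yw\|^2)$ over unit vectors $w$. For $0<h<1/(1+\max_ap_a)$,
$$\mathbb E\Phi(h)=\prod_{a\le n}\big(1-h(1+p_a)\big)^{-\beta/2}.$$

The last $D-2$ coordinates of a uniform point on the sphere are uniform in the unit ball. Rescale them by $\sqrt s$, where $s=\beta h/2$, and average over the angle in the first two coordinates. We find
$$s^{(D-2)/2}e^{-s\tilde\lambda}\Phi(h)=\mathrm{const}\int_{\|x\|^2\le s}I_0\Big(\frac{\mu_1-\mu_2}2\big(s-\|x\|^2\big)\Big)e^{-\sum_{i\ge3}(\tilde\lambda-\mu_i)x_i^2}\,dx,$$
where $I_0$ is the modified Bessel function. The right side is nondecreasing in $s$. For $h_1<h_2$, it follows that
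$$\Phi(h_1)\,e^{\frac\beta2(h_2-h_1)\tilde\lambda}\le(h_2/h_1)^{\beta M/2}\,\Phi(h_2). \tag{20}$$

By Ky Fan's maximum principle, $\tilde\lambda$ is a convex function of $Y$. For fixed $w$, tilting by $\exp(\frac\beta2h_1\|Yw\|^2)$ leaves $Y$ centered Gaussian and increases its covariance, so it cannot decrease the mean of a convex function. The left side of (20) therefore has mean at least $\mathbb E\Phi(h_1)\cdot\mathbb Ee^{\frac\beta2(h_2-h_1)\tilde\lambda}$. This gives
$$\mathbb Ee^{\frac\beta2(h_2-h_1)\tilde\lambda}\le\exp\Big(\frac\beta2\int_{h_1}^{h_2}\psi(h)\,dh\Big),\qquad\psi(h)=\frac Mh+\sum_{a\le n}\frac{1+p_a}{1-h(1+p_a)}. \tag{21}$$

With $h=1/(1+x)$,
$$\psi=\lambda_++\frac{M(x-\rho)^2}x+\frac{(1+x)^2}{x}\sum_a\frac{p_a}{x-p_a}.$$
Let $[h_1,h_2]$ correspond to $\rho(1+2\kappa)\le x\le\rho(1+3\kappa)$. On this interval $x-p_a\ge\rho(\kappa+\delta_a)$ and $(1+x)/x\le(1+\rho)/\rho$. Since $(1+\rho)^2/\rho\le4\omega/N$,
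$$\psi\le\lambda_++C\omega\Big(\kappa\bar\kappa+\frac{1+\kappa}N\sum_a\frac{\theta_a}{\kappa+\delta_a}\Big),\qquad\frac1{h_2-h_1}\lesssim\frac{\omega(1+\kappa)^2}{N\kappa}\lesssim\frac{\omega\kappa\bar\kappa}{N\bar\kappa^3}.$$
Markov's inequality in (21) now gives the stated bound for $\tilde\lambda$. This finishes the complex case.

In the real case,
$$\lambda_1-\lambda_+\le2(\tilde\lambda-\lambda_+)+\big(\lambda_+-\lambda_2(Z^HZ)\big).$$
Since $N\ge2$, Proposition 4.2(i) applies with $r=2$ at scale $\min(1,2\bar\kappa)$. It bounds the last term by $Ct\omega\bar\kappa^2$ with the required probability. ∎
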